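# Sharp Penalty Conditions for the Multiplier Algorithm in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the multiplier algorithm with globally solved subproblems and no safeguard on the multipliers, for feasible problems with continuous data and an objective bounded below. Zhu, Tang, Wang and Ding proved global convergence when the penalty parameter $c_k$ dominates $k$ times the squared multipliers. We ask how much penalty is really needed. For the classical quadratic augmented Lagrangian, a prescribed sequence $\{c_k\}$ gives convergence on every problem if and only if $c_1+\dots+c_k=O(c_k)$. It does so on every polynomial problem if and only if $c_1+\dots+c_k=O(c_k^{1+\epsilon})$ for all $\epsilon>0$. For the same Lagrangian, an explicit rule that uses the multipliers converges on every problem with $\log c_k=o(\sqrt k\log k)$. On one smooth problem, every convergent run eventually has $\log c_k\ge\sqrt k/(8\log k)$, and the earlier rule forces $\log c_k\ge k/(3\log k)$. For generalized Lagrangians whose scaling function has slopes bounded away from zero with supremum $\kappa<\infty$, the critical ratio for geometric penalties is $\kappa^2$.

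**Key–Words:** constrained global optimization, multiplier algorithm, penalty parameter, necessary and sufficient condition

## 1 Introduction

The method of multipliers goes back to Hestenes [9] and Powell [12], and its duality theory for nonconvex problems to Rockafellar [13]. We consider it for the problem

$$
(P)\qquad \min f(x)\quad\text{s.t.}\quad g_i(x)\le0,\ i=1,\dots,m;\qquad h_j(x)=0,\ j=1,\dots,l,
$$

where $f,g_i,h_j:\mathbb R^n\to\mathbb R$ are continuous. Throughout, the feasible set is nonempty and $f_*=\inf_{\mathbb R^n}f>-\infty$.

Suppose that the subproblems are solved globally and that $c_k\to\infty$. It is classical that all limit points are optimal if the multipliers stay bounded [1]. Several devices remove this assumption. Luo, Sun and Li [11] safeguard or normalize the multipliers, or alter the updating rules. Birgin, Floudas and Martínez [3] also use a safeguard, and Birgin, De Marchi and Mehlitz [2] recently allowed the safeguard to expand, more slowly than $\sqrt{c_k}$. Wang and Li [14] treat unified classes of augmented Lagrangians and characterize the convergence of the objective values. Dolgopolik [6] gives a general account.

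Zhu, Tang, Wang and Ding [15] leave the multipliers $(\lambda^k,\mu^k)$ unrestricted and impose

$$
c_k\ge k\max\{1,\|\lambda^k\|^2,\|\mu^k\|^2\}. \tag{1}
$$

Their main result, [15, Theorem 5], states that every limit point is then optimal. Their Theorem 6 describes when the objective values tend to the optimal value.

For the unrestricted update, Grapiglia and Yuan [8] obtain approximate KKT points with polynomially bounded penalties. Kanzow and Steck [10] give an example of failure in which the subproblems are solved only locally. We have not found in this literature a necessary and sufficient condition on the penalties for global optimality, or an estimate of the least growth that it requires.

In this paper we first extend the theorems of [15] to a weaker rule (Theorem 5). We then prove the following for the classical quadratic augmented Lagrangian.

- A prescribed sequence works on all problems exactly when it grows uniformly geometrically (Theorem 7).
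- A prescribed nondecreasing sequence works on all polynomial problems exactly when it outgrows every power of $k$ (Theorem 8 and Remark 9).
- When $c_k$ may depend on the run, the least growth that suffices on all problems is $\exp(k^{1/2+o(1)})$. Rule (1) can force $\exp(k^{1-o(1)})$ (Theorems 10 and 11).

Theorem 12 gives the critical geometric ratio for the generalized Lagrangians of [15] whose scaling function has slopes bounded away from zero. All our lower bounds use problems whose solution has no KKT multiplier, and they do not apply to safeguarded methods.

Section 2 contains the algorithm and its analysis, Section 3 gives examples, and Section 4 concludes.

## 2 Multiplier Algorithms

We use the augmented Lagrangian of [15]. For $y=(\lambda,\mu)\in\mathbb R^m_+\times\mathbb R^l$ and $c>0$, it is

$$
L(x,y,c)=f(x)+\sum_{j=1}^l\Big(\mu_jh_j(x)+\frac c2h_j^2(x)\Big)+\frac1{2c}\sum_{i=1}^m\Big(\max{}^2\{0,\phi(cg_i(x))+\lambda_i\}-\lambda_i^2\Big).
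$$

The scaling function $\phi:\mathbb R\to\mathbb R$ always satisfies:

$(A_1)$ $\phi$ is convex and continuously differentiable;

$(A_2)$ $\phi(0)=0$ and $\phi'(0)=1$;

$(A_3)$ $\phi(t)\to-\infty$ as $t\to-\infty$.

It follows that $\phi'>0$, that $\phi(t)\ge t$, and that $\phi'\ge1$ on $[0,\infty)$. Put

$$\kappa=\sup\phi'=\lim_{t\to\infty}\phi'(t)\in[1,\infty].$$

Thus $\kappa=1$ means that $\phi(t)=t$ for $t\ge0$. For the lower bounds we also assume

$(A_4)$ $\inf\phi'>0$.

The classical choice $\phi(t)=t$ has $\kappa=1$ and satisfies $(A_4)$.

**Algorithm 1.**

*Step 0.* Choose $y^1=(\lambda^1,\mu^1)$ with $\lambda^1\ge0$, and set $k=1$.

*Step 1.* Choose $c_k>0$ and find a global minimizer $x^k$ of $L(\cdot,y^k,c_k)$.

*Step 2.* For all $i$ and $j$, set

$$
\lambda_i^{k+1}=\max\{0,\phi(c_kg_i(x^k))+\lambda_i^k\}\,\phi'(c_kg_i(x^k)),\qquad \mu_j^{k+1}=\mu_j^k+c_kh_j(x^k).
$$

Increase $k$ by one and return to Step 1.

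A *run* is an infinite sequence generated in this way. The minimizers in Step 1 exist, for instance, when $f$ has bounded level sets.

Let $g^+$ be the componentwise positive part of $g$, and define

$$
r(x)=\|(g^+(x),h(x))\|,\qquad v(\alpha)=\inf\{f(x):r(x)\le\alpha\},\qquad v_+=\lim_{\alpha\downarrow0}v(\alpha).
$$

Here $v(0)$ is the optimal value, and $v_+\le v(0)$ is the asymptotic optimal value of [13]. We call a run **convergent** if

$$r(x^k)\to0\qquad\text{and}\qquad f(x^k)\to v_+ .$$

**Remark 2.** Every limit point of a convergent run is feasible with value $v_+\le v(0)$, and hence is optimal. Moreover, $f(x^k)\to v(0)$ if and only if $v$ is continuous at $0$. These are the conclusions of [15, Theorems 5 and 6].

The algorithm in [15] also stops when $(x^k,y^k)$ is a KKT pair. In that case complementarity gives $f(x^k)=L(x^k,y^k,c_k)\le v(0)$, so $x^k$ is globally optimal. We therefore omit this test.

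We write

$$E_k=\|y^k\|^2,\qquad \Delta=v_+-f_*,\qquad \varepsilon_k=L(x^k,y^k,c_k)-f(x^k).$$

The next lemma collects elementary estimates. For $\phi(t)=t$, the one-step computation behind (b) appears in the proof of [8, Lemma 2.5].

**Lemma 3.** *Every run satisfies:*

(a) $\varepsilon_k\le v_+-f(x^k)\le\Delta$ *and* $f(x^k)\le v_++E_k/(2c_k)$;

(b) $E_{k+1}\le\kappa^2(E_k+2c_k\varepsilon_k)$, *if* $\kappa<\infty$;

(c) $c_kr(x^k)\le2\sqrt{E_k}+\sqrt{2c_k\Delta}$;

(d) $L(x^k,y^k,c_k)\le v(\alpha)+\alpha\sqrt{E_k}+c_k\alpha^2/2$ *for all* $\alpha>0$, *if* $\kappa=1$.

*Proof.* The difference $L(x,y^k,c_k)-f(x)$ does not decrease when $g(x)$ is replaced by $g^+(x)$. After this replacement it is a continuous function of $(g^+(x),h(x))$ that vanishes at the origin. Testing with points for which $r(x)\to0$ and $f(x)\to v_+$ gives

$$L(x^k,y^k,c_k)\le v_+ .$$

If $\kappa=1$, the same function is at most $\sqrt{E_k}\,r(x)+c_kr(x)^2/2$, which proves (d).

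Let $w^k$ be the vector with components $\max\{0,\phi(c_kg_i(x^k))+\lambda^k_i\}$ and $\mu_j^{k+1}$. By the definition of $L$,

$$\|w^k\|^2=E_k+2c_k\varepsilon_k .$$

Hence $\varepsilon_k\ge-E_k/(2c_k)$, and (a) follows. Since $\|y^{k+1}\|\le\kappa\|w^k\|$, we obtain (b).

If $g_i(x^k)>0$, then $w_i^k-\lambda_i^k=\phi(c_kg_i(x^k))\ge c_kg_i(x^k)$. Therefore

$$c_kr(x^k)\le\|w^k-y^k\|\le\sqrt{E_k+2c_k\Delta}+\sqrt{E_k},$$

which gives (c). □

The following criterion is essentially known; compare [2, 15].

**Lemma 4.** *If $c_k\to\infty$ and $E_k/c_k$ is bounded, then $r(x^k)\to0$ and $\liminf f(x^k)\ge v_+$. If $(1+E_k)/c_k\to0$, then the run is convergent.*

*Proof.* Use Lemma 3(c) together with $f(x^k)\ge v(r(x^k))$. For the second statement, add Lemma 3(a). □

For $\kappa<\infty$, define

$$
S_k=\sum_{j=1}^k\kappa^{2(k-j)}c_j,\qquad S_0=0 .
$$

When $\kappa=1$, this is simply $c_1+\dots+c_k$.

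**Theorem 5.** *Let $\kappa<\infty$, $C>0$ and $\tau_k\to\infty$. Suppose that at each iteration of a run at least one of the inequalities*

$$
c_k\ge\tau_k(1+E_k),\qquad S_k\le Cc_k \tag{2}
$$

*holds. Then the run is convergent. If the first inequality always holds, the conclusion is also true for $\kappa=\infty$.*

Rule (1) implies the first inequality with $\tau_k=k/3$. So this theorem contains the two theorems of [15] recalled in Remark 2.

*Proof.* Let $J$ be the set of indices at which the first inequality fails. If $J$ is finite, Lemma 4 applies. Assume that $J$ is infinite, and put

$$b_j=\kappa^{-2j}c_j,\qquad B_k=b_1+\dots+b_k=\kappa^{-2k}S_k .$$

For $k\in J$ we have $b_k\ge B_k/C\ge b_1/C$. Hence $B_k\to\infty$ and $S_k\to\infty$, and then (2) gives $c_k\to\infty$.

Let $e_j=\max\{0,v_+-f(x^j)\}\in[0,\Delta]$. Iterating Lemma 3(b) yields

$$
\frac{E_k}{S_k}\le\frac{E_1+2\sum_{j<k}b_je_j}{B_k}. \tag{3}
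$$

The right-hand side is bounded, so $E_k/c_k$ is bounded by (2). Lemma 4 now shows that $e_j\to0$. Returning to (3), we find that $E_k/S_k\to0$. By (2) again, $(1+E_k)/c_k\to0$, and Lemma 4 completes the proof. □

We turn to necessary conditions. A **test problem** is a problem in one variable of the form

$$
\min\ (x-1)^2\quad\text{s.t.}\quad g(x)\le0,
$$

where $g\in C^\infty(\mathbb R)$ satisfies

$$
g(0)=0,\qquad g>0\text{ on }(0,\infty),\qquad g\ge0\text{ outside }(-3,-1),\qquad g(-2)<0 .
$$

Its unique solution is $0$, and $v_+=v(0)=1$. A run is convergent exactly when its iterates tend to $0$. For these problems we write $x_k$ and $\lambda_k$ for the iterates.

The polynomials

$$P_d(x)=x^{2d}(x+1)(x+3),\qquad d=1,2,\dots,$$

are admissible choices of $g$. We also fix a smooth function $\zeta\ge0$ that vanishes outside $(-3,-1)$ and has $\zeta(-2)>0$. Then $g=G-\zeta$ is admissible whenever $G$ is smooth, zero on $(-\infty,0]$ and positive on $(0,\infty)$.

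**Lemma 6.** *Assume $(A_4)$, and consider a test problem with arbitrary penalty parameters.*

(a) *Every run lies in $[-3,2]$. Thus a run that is not convergent has a limit point that does not solve the problem.*

(b) *In a convergent run, $\lambda_k\to\infty$, and for all large $k$ we have $x_k>0$ and*

$$
\lambda_{k+1}g'(x_k)=2(1-x_k),\qquad \lambda_{k+1}\ge\lambda_k+c_kg(x_k),\qquad \lambda_k^2\le18c_k. \tag{4}
$$

(c) *If $g=P_d$ and the run is convergent, there is $a>0$ such that $g(x_k)\ge a\lambda_{k+1}^{-2d/(2d-1)}$ for all large $k$.*

*Proof.* We have $L(0,\lambda_k,c_k)=1$, and $L\ge f$ wherever $g\ge0$. So no minimizer lies outside $[-3,2]$ or in $[-1,0)$. This proves (a).

The first relation in (4) is the stationarity condition of the subproblem. Since $g'(0)=0$, it excludes $x_k=0$. In a convergent run it also forces $\lambda_{k+1}\to\infty$. Thus $x_k>0$ for large $k$, and the second relation follows from $\phi(t)\ge t$ and $\phi'(t)\ge1$ for $t\ge0$.

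For the third relation, put $s=-\phi(c_kg(-2))$. By $(A_4)$, $s\ge a_0c_k$, where $a_0=|g(-2)|\inf\phi'>0$. Comparing $x_k>0$ with the point $-2$ gives

$$
0\le L(x_k,\lambda_k,c_k)\le9-\frac{\lambda_k^2-\max^2\{0,\lambda_k-s\}}{2c_k}\le9-\frac{\lambda_k\min\{\lambda_k,s\}}{2c_k}.
$$

Hence $\min\{\lambda_k^2,\,a_0\lambda_kc_k\}\le18c_k$. Once $a_0\lambda_k>18$, this means that $\lambda_k^2\le18c_k$.

Finally, $P_d(x)\sim3x^{2d}$ and $P_d'(x)\sim6d\,x^{2d-1}$ as $x\downarrow0$. So (c) follows from the first relation in (4). □

We can now characterize the prescribed sequences for which the algorithm always converges. No monotonicity is assumed.

**Theorem 7.** *Let $\kappa=1$ and assume $(A_4)$. For a sequence $\{c_k\}$ of positive numbers, the following are equivalent:*

1. *every run with these parameters, on every problem $(P)$, is convergent;*
2. *every test problem has at least one run with these parameters whose limit points are all optimal;*
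3. $c_1+\dots+c_k=O(c_k)$.

*Proof.* Theorem 5 shows that statement 3 implies statement 1, which clearly implies statement 2.

Assume statement 2. By Lemma 6(a), every test problem has a convergent run, so $c_k\to\infty$ by Lemma 6(b). Suppose that $S_k/c_k$ is unbounded. We construct a test problem with no convergent run.

Put $a_i=4^{-i}$ and $\theta_i=a_i/12$ for $i\ge1$. Choose indices $k_1<k_2<\cdots$ such that

$$
\sigma_i:=S_{k_i-1}\ge\max\{16^{i^2},\ i\,c_{k_i}/\theta_i^2\},
$$

and set $u_i=\theta_i/\sqrt{\sigma_i}$. The $u_i$ decrease strictly, and $u_i\le4^{-i^2}$.

Take a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Define

$$
G(x)=\sum_{i\ge1}(u_i-u_{i+1})\,\chi(x/a_i).
$$

Since $\sum_iu_i4^{ij}<\infty$ for every $j$, the function $G$ is smooth. It is nondecreasing, vanishes on $(-\infty,0]$, and equals $u_i$ on $[a_i/2,a_i]$. Thus $g=G-\zeta$ defines a test problem.

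Suppose that this problem has a convergent run, and let the conclusions of Lemma 6(b) hold for $k\ge k_0$. If $k_0\le k<k_i$, then $c_k\le\sigma_i$, and so $\sqrt{c_k}\,u_i\le\theta_i$. Using $\lambda_k^2\le18c_k$, we get

$$
f(x_k)\le L(x_k,\lambda_k,c_k)\le f(a_i)+\lambda_ku_i+\frac{c_ku_i^2}2<f(a_i)+6\theta_i\le f(a_i/2).
$$

The last step holds because $f(a_i/2)-f(a_i)=a_i-\frac34a_i^2\ge a_i/2$. It follows that $x_k>a_i/2$, and hence $g(x_k)\ge u_i$.

Summing the second relation in (4) over $k_0\le k<k_i$ gives, for large $i$,

$$
\lambda_{k_i}\ge u_i(\sigma_i-S_{k_0-1})\ge\tfrac12\theta_i\sqrt{\sigma_i}.
$$

Therefore $\lambda_{k_i}^2\ge i\,c_{k_i}/4$. This contradicts (4) for large $i$. □

For polynomial data the exact condition is weaker. We use two standard facts [4, 5, 7]. First, by the Tarski–Seidenberg theorem, $v$ is semialgebraic when $f,g,h$ are polynomials. Second, a semialgebraic function on $(0,1)$ either vanishes near $0$ or is asymptotic to $a\alpha^q$ as $\alpha\downarrow0$, with $a\ne0$ and $q$ rational.

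**Theorem 8.** *Let $\kappa=1$ and assume $(A_4)$. For a sequence $\{c_k\}$ of positive numbers, the following are equivalent:*

1. *every run with these parameters, on every problem $(P)$ with polynomial data, is convergent;*
2. *for each $d$, the test problem with $g=P_d$ has at least one run with these parameters whose limit points are all optimal;*
3. $c_1+\dots+c_k=O(c_k^{1+\epsilon})$ *for every* $\epsilon>0$.

*Proof.* Clearly statement 1 implies statement 2.

Assume statement 2, fix $d$, and put $p=2d/(2d-1)$. By Lemma 6, the given run is convergent, and for large $k$,

$$
\lambda_{k+1}^{p+1}-\lambda_k^{p+1}\ge\lambda_{k+1}^p(\lambda_{k+1}-\lambda_k)\ge ac_k .
$$

Hence $S_{k-1}=O(\lambda_k^{p+1})$. Since $\lambda_k^2\le18c_k$ and $c_k\to\infty$, we obtain

$$
S_k=O\big(c_k^{\,1+1/(4d-2)}\big). \tag{5}
$$

As $d$ is arbitrary, statement 3 follows.

Now assume statement 3. Then $\{c_k\}$ is bounded away from zero, so $S_k\to\infty$. Moreover, for every $\delta\in(0,1)$ there is $a_\delta>0$ such that

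$$
c_k\ge a_\delta S_k^{1-\delta}\quad\text{for all }k. \tag{6}
$$

Consider a run on a polynomial problem. Lemma 3(a) and (b) give $E_k=O(S_k)$. Then Lemma 3(c) and (6), with $\delta=1/4$, give

$$r(x^k)=O(\sqrt{S_k}/c_k)=O(S_k^{-1/4}).$$

By the facts recalled above, $v_+-v(\alpha)=O(\alpha^{4\beta})$ as $\alpha\downarrow0$, for some $\beta\in(0,1)$. Since $\varepsilon_k\le v_+-v(r(x^k))$, there is $C$ such that $\varepsilon_k\le CS_k^{-\beta}$ for all $k$. Using Lemma 3(b) once more,

$$
E_k\le E_1+2C\sum_{j\le k}c_jS_j^{-\beta}\le E_1+2C\int_0^{S_k}t^{-\beta}\,dt=O(S_k^{1-\beta}).
$$

Taking $\delta=\beta/2$ in (6) shows that $(1+E_k)/c_k\to0$. The run is convergent by Lemma 4. □

**Remark 9.** The condition in Theorem 7 holds if and only if there are $a>0$ and $q>1$ such that

$$c_k\ge aq^{k-j}c_j\quad\text{for all }j\le k.$$

Indeed, $S_k\le Cc_k$ with $C>1$ implies $S_{k-1}\le(1-1/C)S_k$, which gives this inequality. The converse follows by summing a geometric series.

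For nondecreasing sequences, the condition in Theorem 8 holds if and only if $c_k/k^s\to\infty$ for every $s$. In one direction, use $S_k\le kc_k$. In the other, (6) and concavity give $S_k^\delta-S_{k-1}^\delta\ge\delta a_\delta$, so that $c_k\ge a_\delta(\delta a_\delta k)^{(1-\delta)/\delta}$.

Thus a prescribed sequence that works on all problems must grow at least exponentially. A rule that observes the multipliers can do much better. The reason is that the multipliers gain size only where $v$ drops, and the total drop of $v$ is finite.

**Theorem 10.** *Let $\kappa=1$, and let $\tau_k\ge1$ be nondecreasing with $\tau_k\to\infty$. On every problem $(P)$, every run with $c_k=\tau_k(1+E_k)$ is convergent and satisfies*

$$
\log c_k=o\Big(\sqrt{k\tau_k\log(k\tau_k)}\Big).
$$

*In particular, the rule*

$$
c_k=(1+\log k)\big(1+\|\lambda^k\|^2+\|\mu^k\|^2\big) \tag{7}
$$

*gives convergence with $\log c_k=o(\sqrt k\log k)$.*

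*Proof.* Convergence follows from Lemma 4. Put

$$s_k=\log(1+E_k),\qquad A=2+\sqrt{2\Delta},\qquad V(s)=v(Ae^{-s/2}).$$

The function $V$ is nondecreasing and tends to $v_+$. Since $c_k\ge1+E_k$, Lemma 3(c) gives $r(x^k)\le Ae^{-s_k/2}$. Hence $f(x^k)\ge V(s_k)$.

Fix an index $K$, and write

$$\tau=\tau_K,\qquad \eta=\frac1{K\tau},\qquad H=2\log(AK\tau).$$

Take $K$ so large that $H\ge\max\{8,s_1\}$. For $k\le K$, apply Lemma 3(d) with $\alpha=\eta e^{-s_k/2}=Ae^{-(s_k+H)/2}$. This yields

$$
\varepsilon_k\le V(s_k+H)-V(s_k)+\eta+\tfrac12\tau\eta^2\le V(s_k+H)-V(s_k)+2\eta .
$$

By Lemma 3(b), $s_{k+1}-s_k\le\log(1+2\tau\max\{0,\varepsilon_k\})$. We also have $\varepsilon_k\le\Delta$ and $1+2\tau\Delta\le A^2\tau\le e^H$. Therefore

$$
s_{k+1}-s_k\le\min\Big\{H,\ \ 2\tau\big(V(s_k+H)-V(s_k)\big)+\frac4K\Big\}. \tag{8}
$$

Let $N=\lfloor s_K/(2H)\rfloor-1$, and suppose first that $N\ge1$. For $1\le i\le N$, define

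$$
I_i=[2iH,\,2(i+1)H),\qquad n_i=\#\{k<K:s_k\in I_i\},\qquad \delta_i=V((2i+3)H)-V(2iH).
$$

The sequence $s_1,\dots,s_K$ starts below $I_i$ and ends above it. Let $q$ be the first index with $s_q\ge2(i+1)H$, and let $p$ be the last index before $q$ with $s_p<2iH$. By (8), $s_{p+1}<(2i+1)H$. Thus $s_q-s_{p+1}>H$, while $s_k\in I_i$ for $p<k<q$. Summing (8) over these $k$ gives

$$H\le n_i\Big(2\tau\delta_i+\frac4K\Big)\le2\tau n_i\delta_i+4 .$$

As $H\ge8$, we conclude that $H\le4\tau n_i\delta_i$.

Clearly $\sum_i n_i\le K$. Summing over odd and even $i$ separately shows that $\sum_i\delta_i\le2\rho_K$, where $\rho_K=v_+-V(2H)$. By the Cauchy–Schwarz inequality,

$$
N\sqrt H\le2\sqrt\tau\sum_{i=1}^N\sqrt{n_i\delta_i}\le2\sqrt{2\tau K\rho_K}.
$$

This bound is trivially true when $N\le0$. In all cases, therefore,

$$
s_K<2H(N+2)\le4H+4\sqrt{2\tau KH\rho_K}.
$$

As $K\to\infty$, we have $H\sim2\log(K\tau_K)$ and $\rho_K\to0$. Since $\log c_K=\log\tau_K+s_K$, the estimate follows. □

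No rule, whatever information it uses, can lower the exponent $1/2$.

**Theorem 11.** *Assume $(A_4)$. Consider the test problem with $g=G-\zeta$, where $G(x)=\exp(-e^{1/x})$ for $x>0$ and $G(x)=0$ for $x\le0$. Every convergent run satisfies*

$$
\log c_k\ge\frac{\sqrt k}{8\log k}\quad\text{for all large }k .
$$

*Every run that obeys (1) satisfies*

$$
\log c_k\ge\frac{k}{3\log k}\quad\text{for all large }k .
$$

*Proof.* A run that obeys (1) is convergent by Theorem 5, so Lemma 6 applies in both cases. For large $k$, put

$$z_k=e^{1/x_k},\qquad t_k=\log\lambda_k,\qquad \psi(t)=t(\log t)^2 .$$

Then $z_k\to\infty$, $g(x_k)=e^{-z_k}$ and $g'(x_k)=e^{-z_k}\psi(z_k)$. The first relation in (4) shows that $t_{k+1}\sim z_k$. It also shows that, for large $k$,

$$
\lambda_{k+1}g(x_k)=\frac{2(1-x_k)}{\psi(z_k)}\ge\frac1{\psi(t_{k+1})}.
$$

By the second relation in (4), $t_k$ is eventually increasing, and

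$$
\lambda_{k+1}^2-\lambda_k^2\ge\lambda_{k+1}(\lambda_{k+1}-\lambda_k)\ge\frac{c_k}{\psi(t_{k+1})}.
$$

Let $K$ be large, and let $M$ be the minimum of $c_k/\lambda_k^2$ over $K/2\le k<K$. For each such $k$,

$$
2(t_{k+1}-t_k)\ge\log\Big(1+\frac M{\psi(t_K)}\Big)\ge\frac12\min\Big\{1,\frac M{\psi(t_K)}\Big\}.
$$

There are at least $K/3$ such indices. Summing, we find that either $t_K\ge K/12$ or $(t_K\log t_K)^2\ge KM/12$. Consequently,

$$
t_K\ge\min\Big\{\frac K{12},\ \frac{\sqrt{KM/12}}{\log K}\Big\}.
$$

By (4), we have $M\ge1/18$ and $\log c_K\ge2t_K-\log18$. Under (1), we have $M\ge K/2$. The two claims follow because $2/\sqrt{216}>1/8$ and $2/\sqrt{24}>1/3$. □

When $\kappa>1$, the factor $\phi'$ in Step 2 amplifies the multipliers, and exponential penalties become unavoidable.

**Theorem 12.** *Assume $(A_4)$. On the test problem with $g=P_2$, every convergent run satisfies*

$$\liminf_{k\to\infty}c_k^{1/k}\ge\kappa^2,$$

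*where $\kappa=\infty$ is allowed. Consequently, for the sequence $c_k=\gamma^k$ with $\gamma>0$:*

1. *if $\gamma>\kappa^2$, every run on every problem $(P)$ is convergent;*
2. *if $\gamma<\kappa^2$, every run on this test problem has a limit point that is not a solution.*

*Proof.* Put $\xi_k=c_kg(x_k)$, which is positive for large $k$. Suppose that $\xi_k\le T$ along a subsequence. Along it, $\lambda_{k+1}\le(\lambda_k+\phi(T))\phi'(T)=O(\lambda_k)$. Lemma 6(b) and (c) then give

$$\xi_k\ge\frac a{18}\,\lambda_k^2\,\lambda_{k+1}^{-4/3}\to\infty,$$

a contradiction. Hence $\xi_k\to\infty$.

Since $\lambda_{k+1}\ge\lambda_k\phi'(\xi_k)$ for large $k$, we get $\liminf\lambda_k^{1/k}\ge\kappa$. The inequality $c_k\ge\lambda_k^2/18$ proves the first claim, and statement 2 follows from Lemma 6(a). For statement 1, note that $S_k\le c_k/(1-\kappa^2/\gamma)$ and apply Theorem 5. □

## 3 Examples

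We apply the results to some specific choices of $\{c_k\}$ and $\phi$. The first two examples use $\phi(t)=t$.

**Example 13.** Let $c_k=k$, which is rule (1), taken with equality, after the multiplier terms are deleted. Consider

$$
\min\ (x-1)^2\quad\text{s.t.}\quad x^2(x+1)(x+3)\le0 .
$$

The relation $S_k\sim k^2/2$ violates (5) with $d=1$. So, from every initial multiplier, the algorithm has a limit point that is not a solution, although all subproblems are solved globally and $c_k\to\infty$. In the same way, $c_k=k^s$ fails for $g=P_d$ whenever $0<s<4d-2$.

**Example 14.** The sequence $c_k=e^{\sqrt k}$ works on every polynomial problem, by Theorem 8. It fails on some smooth problem, by Theorem 7, because $S_k/c_k\sim2\sqrt k$.

Size alone does not decide the matter. Let $c_k=2^{(j+1)^2}$ for $j^2\le k<(j+1)^2$. This sequence is nondecreasing and exceeds $2^k$. However, $S_k/c_k\ge2j+1$ at the end of the $j$-th block. So it fails on some smooth problem, while the smaller sequence $2^k$ works on all problems.

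**Example 15.** One of the scaling functions tested in [15] is

$$\phi(t)=\log\frac{1+e^t}2+\frac t2 .$$

Here $\inf\phi'=1/2$ and $\kappa=3/2$. By Theorem 12, the sequence $c_k=\gamma^k$ works on every problem if $\gamma>9/4$, and fails on a polynomial problem if $\gamma<9/4$. In particular, doubling the penalty at each iteration always suffices for $\phi(t)=t$, but not for this function.

## 4 Conclusion

For the classical augmented Lagrangian, with globally solved subproblems and unrestricted multipliers, we have characterized the prescribed penalty sequences that guarantee convergence, both on all problems and on all polynomial problems. Among rules that may depend on the run, the least growth sufficient for all problems is $\exp(k^{1/2+o(1)})$, and rule (7) attains it.

Two finer questions remain open. The upper and lower bounds on $\log c_k$ in Theorems 10 and 11 differ by logarithmic factors. For $1<\kappa<\infty$, we have located the critical ratio $\kappa^2$ under $(A_4)$, but have not characterized the sequences that grow at this critical rate.

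## References

[1] D. P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, 1982.

[2] E. G. Birgin, A. De Marchi, P. Mehlitz, Elastically safeguarded augmented Lagrangian methods, arXiv:2607.02697, 2026.

[3] E. G. Birgin, C. A. Floudas, J. M. Martínez, Global minimization using an Augmented Lagrangian method with variable lower-level constraints, *Math. Program.* 125, 2010, pp. 139–162.

[4] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[5] M. Coste, *An Introduction to Semialgebraic Geometry*, Istituti Editoriali e Poligrafici Internazionali, Pisa, 2000.

[6] M. V. Dolgopolik, Convergence analysis of primal-dual augmented Lagrangian methods and duality theory, arXiv:2409.13974, 2024.

[7] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84, 1996, pp. 497–540.

[8] G. N. Grapiglia, Y. Yuan, On the complexity of an augmented Lagrangian method for nonconvex optimization, arXiv:1906.05622, 2019.

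[9] M. R. Hestenes, Multiplier and gradient methods, *J. Optim. Theory Appl.* 4, 1969, pp. 303–320.

[10] C. Kanzow, D. Steck, An example comparing the standard and safeguarded augmented Lagrangian methods, *Oper. Res. Lett.* 45, 2017, pp. 598–603.

[11] H. Z. Luo, X. L. Sun, D. Li, On the convergence of augmented Lagrangian methods for constrained global optimization, *SIAM J. Optim.* 18, 2007, pp. 1209–1230.

[12] M. J. D. Powell, A method for nonlinear constraints in minimization problems, in *Optimization* (R. Fletcher, ed.), Academic Press, 1969.

[13] R. T. Rockafellar, Augmented Lagrange multiplier functions and duality in nonconvex programming, *SIAM J. Control* 12, 1974, pp. 268–285.

[14] C. Y. Wang, D. Li, Unified theory of augmented Lagrangian methods for constrained global optimization, *J. Global Optim.* 44, 2009, pp. 433–458.

[15] X. Zhu, J. Tang, J. Wang, S. Ding, Multiplier algorithm based on a new augmented Lagrangian function.
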